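# The Limits of Local Freezing in Adversarial MDPs: A Sharp Threshold via Hidden Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how rarely a learner can change its policy in an episodic adversarial Markov decision process (AMDP) with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The SN-PO algorithm of Levy et al. (2026) freezes each state's action distribution for logarithmically many visits, and its extension to adaptive adversaries was left open. We determine how far any such extension can push the freezing. A learner that makes at most $c\sqrt{HSK}$ local updates suffers regret $\Omega(H^{3/4}S^{1/4}K^{3/4})$, even with known transitions and full information. Up to logarithms, this threshold is exact in all four parameters: $\widetilde O(\sqrt{HSK})$ updates suffice for regret $\widetilde O(HS\sqrt{AK})$, plus a lower-order term, with unknown transitions and bandit feedback. The minimax regret therefore falls from $K^{3/4}$ to $K^{1/2}$ while the update budget grows by only a polylogarithmic factor.

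## 1 Introduction

In an AMDP the transitions are fixed and an adversary picks new costs in every episode. For unknown transitions and bandit feedback, Jin et al. (2020) obtained regret $\widetilde O(HS\sqrt{AK})$, allowing the adversary to react to past episodes. For oblivious adversaries, Kulkarni et al. (2026) reached the $\sqrt S$ dependence, and Levy et al. (2026) obtained $\widetilde O(H^{7/4}\sqrt{SAK})$ with SN-PO. Li and Tsuchiya (2026) and Zhang (2026) have since matched the lower bound $\Omega(H\sqrt{SAK})$, so that bound cannot be raised polynomially for large $K$.

What remains open is the reach of the idea behind SN-PO, *local freezing*. Each state keeps its action distribution for about $M$ visits, with $M$ logarithmic, so the algorithm makes up to $HK/M$ local updates. How much longer can a state stay frozen? Levy et al. also observe, heuristically, that their estimator is biased by an adversary who watches whether a block is ahead of or behind its expected count. Does such an adversary limit all algorithms?

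We answer both questions. Against adaptive adversaries, a state that is visited $N$ times can stay frozen for about $\sqrt N$ visits on average, and no longer.

**Table 1.** Regret with $U$ local updates. The adversary is adaptive unless stated otherwise. Our bounds concern expected regret and expected updates. Lower-order terms are omitted.

| Result | Updates | Regret |
|---|---|---|
| Jin et al. (2020) | up to $SK$ | $\widetilde O(HS\sqrt{AK})$ |
| SN-PO (oblivious adversary) | up to $HK/M$ | $\widetilde O(H^{7/4}\sqrt{SAK})$ |
| **Lower bound (ours)** | $S\le U\le c\sqrt{HSK}$ | $\Omega(HK\sqrt{S/U})$ |
| **Upper bound (ours)** | any $U$ | $\widetilde O(HS\sqrt{AK}+H^2K\sqrt{S/U})$ |
| **Upper bound (ours)** | $\widetilde O(\sqrt{HSK})$ | $\widetilde O(HS\sqrt{AK})$ |

**Contributions.**

- **A lower bound for all learners.** Below $c\sqrt{HSK}$ updates, every learner has regret $\Omega(HK\sqrt{S/U})$, whatever its estimator and update schedule (Theorem 3.1). Without private randomness, as in SN-PO, the bound persists up to $U$ of order $SK$.
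- **A matching threshold.** With private randomness, the bound fails by a polynomial factor just above $\sqrt{HSK}$ updates (Theorem 4.1).
- **New techniques.** We give a $\sqrt K$-regret learner whose iterates have quadratic variation polylogarithmic in $K$ on every sample path (Lemma 5.2). We also show how to imitate a drifting distribution by a rarely updated one when only samples are observed (Lemma 5.3).

**Comparison with work on limited switching.** With $B$ switches, full information and an oblivious adversary, the regret degrades smoothly as $\sqrt K+K/B$ (Kalai and Vempala, 2005; Geulen et al., 2010; Sherman and Koren, 2021). The closest lower bound is that of Chen et al. (2020), who prove the rate $K/\sqrt B$ when the adversary sees the learner's decision. Our adversary sees only sampled actions, and this produces the jump. Appendix A discusses other models and the origins of our tools.

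## 2 Problem Setting

The states form $H$ nonempty layers, the first being $\{s_1\}$. There are $S\ge H$ states in total, $A\ge2$ actions and $K\ge2$ episodes. A fixed kernel $p$ leads from each layer to the next.

**Interaction protocol.** Before episode $k$, the learner deploys a Markov policy $\pi^k$, using its observations and private randomness. The adversary chooses costs $c^k(s,a)\in[0,1]$. It knows the learner's algorithm, may randomize, and sees the past trajectories $\tau^1,\dots,\tau^{k-1}$. It does not see the deployed policies or the private randomness.

The trajectory $\tau^k$ is then drawn from $p$ and $\pi^k$ with fresh randomness. Under bandit feedback the learner sees $\tau^k$ and the costs along it. We write $\mathbf 1_k[s,a]$ for the indicator that $\tau^k$ visits $(s,a)$.

**Occupancies, regret and updates.** Let $q^{p,\pi}(s,a)$ and $q^{p,\pi}(s)$ be the visitation probabilities under $p$ and $\pi$. Define

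$$
\mathrm{Reg}_K=\sum_{k=1}^K\langle q^{p,\pi^k},c^k\rangle-\min_\pi\sum_{k=1}^K\langle q^{p,\pi},c^k\rangle,
\qquad
\mathrm{Upd}_K=\sum_{k=2}^K\sum_s\mathbf 1\{\pi^k(\cdot|s)\ne\pi^{k-1}(\cdot|s)\}.
$$

A learner has *budget* $U$ if $\mathbb E[\mathrm{Upd}_K]\le U$ against every adversary. The notation $\widetilde O$ hides powers of $\log(SAK)$.

## 3 The Lower Bound

**Intuition.** The adversary draws a random walk and bets on whether the learner's action probability lies above or below it. To have low regret, the learner must appear to track the walk. A frozen distribution cannot track it, and over a long block the action counts expose the gap.

**Theorem 3.1 (Limit of local freezing).** *Let $H\ge2$ and $S=1+m(H-1)$ for an integer $m\ge1$. There is an AMDP with the following property. If*

$$S-1\le U\le10^{-3}\sqrt{(H-1)(S-1)K},$$

*then for every learner with budget $U$ there is an adversary with*

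$$\mathbb E[\mathrm{Reg}_K]\ge\frac{(H-1)K}{215}\sqrt{\frac{S-1}{U}}.$$

*This holds even if the learner knows $p$ and observes all of $c^k$ after episode $k$. For learners without private randomness it holds whenever $S-1\le U\le(S-1)K/10$.*

At the largest budget in the first range, the bound is $\Omega(H^{3/4}S^{1/4}K^{3/4})$. Other values of $S\ge H$ are handled by adding unreachable states. The theorem also covers aggregate feedback, which is less informative.

*Proof.* **Step 1 (the MDP and the walk).** The initial state has zero cost and leads to one of $m$ disjoint chains of length $H-1$, chosen uniformly. Actions do not affect transitions. Each of the $S-1$ chain states is thus visited with probability $1/m$.

Let $\nu=U/(S-1)$, $n=\lceil4\nu\rceil\le5\nu$ and $T=\lfloor K/(2n)\rfloor$. In both ranges $K\ge2n$, so $T\ge K/(4n)$. Divide the first $2nT$ episodes into $n$ *rounds*, each consisting of two *halves* of length $T$. Put

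$$\epsilon=\frac1{2\lceil2\sqrt n\rceil}\in\Big[\frac1{6\sqrt n},\frac1{4\sqrt n}\Big].$$

The walk $(x_k)$ starts at $1/2$. Between the two halves of each round it moves by $\pm\epsilon$ according to an independent fair coin, unless it has reached $0$ or $1$. It is constant at all other times.

The walk is a martingale with $\mathbb E(x_K-1/2)^2\le n\epsilon^2\le1/16$. It is therefore absorbed with probability at most $1/4$, and it moves in each round with probability at least $3/4$.

**Step 2 (the costs).** Let $\mathcal A_k=\sigma(x_1,\dots,x_k,\tau^1,\dots,\tau^{k-1})$. For a chain state $s$, let

$$b_k(s)=\pi^k(1|s),\qquad \hat b_k(s)=\mathbb E[b_k(s)\mid\mathcal A_k],\qquad \sigma_k(s)=\operatorname{sign}(\hat b_k(s)-x_k).$$

The conditional expectation is determined by the learner's algorithm and the adversary's rules for earlier episodes, so the definition is not circular. Action $1$ costs $(1+\sigma_k(s))/2$, and every other action costs $(1-\sigma_k(s))/2$.

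Compare the learner with the policy that plays action $1$ with probability $x_K$ everywhere. Since $\sigma_k(s)$ is $\mathcal A_k$-measurable and $\mathbb E[x_K\mid\mathcal A_k]=x_k$,

$$
\mathbb E[\mathrm{Reg}_K]\ge\frac1m\sum_{s,k}\mathbb E\big[(b_k(s)-x_K)\sigma_k(s)\big]
=\frac1m\sum_{s,k}\mathbb E\big|\hat b_k(s)-x_k\big|. \tag{1}
$$

**Step 3 (a frozen state lags).** Suppose that in some round the walk moves and $b_k(s)$ stays constant. The sums of $b_k(s)-x_k$ over the two halves then differ by $\epsilon T$. The expected number of such state–round pairs is at least $\frac34n(S-1)-U\ge\frac12n(S-1)$. Summing over all halves $I$,

$$\sum_{s,I}\mathbb E\Big|\sum_{k\in I}(b_k(s)-x_k)\Big|\ge\tfrac12n(S-1)\epsilon T. \tag{2}$$

**Step 4 (the counts reveal the lag).** Let $Y_k=m\mathbf 1_k[s,1]$, so that $\mathbb EY_k^2\le m$. The variables $Y_k-b_k(s)$ are martingale differences for the full history. The variables $Y_k-\hat b_k(s)$ are martingale differences for $(\mathcal A_k)$. Both have second moment at most $m$. Subtracting their sums gives, for every half $I$,

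$$\mathbb E\Big|\sum_{k\in I}(\hat b_k(s)-b_k(s))\Big|\le2\sqrt{mT}. \tag{3}$$

In the first range, $K\ge10^6m\nu^2$. Hence $T\ge10^4mn$ and $4\sqrt{mT}\le T/(25\sqrt n)\le\epsilon T/4$. There are $2n$ halves, so (1), (2) and (3) give

$$\mathbb E[\mathrm{Reg}_K]\ge\frac{n(S-1)\epsilon T}{4m}\ge\frac{(H-1)K}{96\sqrt{5\nu}}\ge\frac{(H-1)K}{215\sqrt\nu}.$$

Without private randomness, $\hat b_k=b_k$, and (1) and (2) suffice. ∎

## 4 Hidden Freezing

Only Step 4 requires $U\lesssim\sqrt{HSK}$. We now show that this restriction is necessary.

### 4.1 The Algorithm

**Intuition.** The algorithm keeps three policies.

- The *target* $\bar\pi^k$ has low regret and small quadratic variation. It overweights recent costs, so it profits whenever it moves a lot. It spends the profit on halving its step size.
- The *deployed* policy $\pi^k$ follows a small move of the target by making a larger move with small probability. A move that lasts for $L$ visits has size about $1/\sqrt L$, which is hard to detect.
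- The *predictive* policy $\hat\pi^k$ is an observer's conditional expectation of $\pi^k$. Expected costs are those of $\hat\pi^k$, so only $\hat\pi^k$ has to stay close to the target.

**Parameters and the dyadic tree.** Set

$$J=\lfloor\log_2K\rfloor+1,\quad \mu=\frac1{SAK},\quad \gamma=\sqrt{\frac H{SAK}},\quad \iota=\log(2S^3AK^2),\quad \alpha=\frac1{40J^{3/2}}.$$

For $1\le t<2^J$, the *level* $j(t)$ is the largest $j$ such that $2^j$ divides $t$. The *parent* of $t$ is $t^-=t-2^{j(t)}$. This defines a tree with root $0$ and depth at most $J$. The descendants of $r\ge1$, including $r$ itself, form the interval $[r,r+2^{j(r)})$.

**Cost estimates.** This part follows Jin et al. (2020). Let $n_k(s,a)$ be the larger of $1$ and the number of visits before episode $k$. Let $\bar p_k$ be the empirical kernel, arbitrary at unvisited pairs. Starting from the set $\mathcal P_0$ of all kernels, let $\mathcal P_k$ consist of those $p'\in\mathcal P_{k-1}$ with

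$$\Big|\sqrt{p'(s'|s,a)}-\sqrt{\bar p_k(s'|s,a)}\Big|\le\sqrt{\iota/n_k(s,a)}\quad\text{for all }(s,a,s'). \tag{4}$$

If there is no such kernel, keep $\mathcal P_k=\mathcal P_{k-1}$.

Each constraint confines one transition probability to an interval, so it is linear in the occupancies of triples $(s,a,s')$. The sets $\mathcal Q_k=\{q^{p',\pi}:p'\in\mathcal P_k,\ \pi\text{ Markov}\}$ are therefore nested nonempty polytopes.

Given the point $z_k\in\mathcal Q_k$ and the policy $\hat\pi^k$ defined below, set

$$u_k(s,a)=\max_{p'\in\mathcal P_k}q^{p',\hat\pi^k}(s,a),\qquad w_k=\max\{u_k,z_k\}+\gamma,\qquad g_k(s,a)=\frac{\mathbf 1_k[s,a]\,c^k(s,a)}{w_k(s,a)}.$$

**The target.** Write $\tilde z=z+\mu$ and $\beta=1-1/(2\log_2A)\in[1/2,1)$. We use the strictly convex regularizer

$$\psi(z)=-\sum_{s,a}\log\tilde z(s,a)-A\log_2A\cdot\sum_s\log\sum_a\tilde z(s,a)^\beta .$$

Let $D$ be its Bregman divergence. On $[0,1]^{SA}$, $\psi$ varies by at most $\Psi=2SA\log_2A\cdot\log(1+1/\mu)$.

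The episodes are grouped into *phases*. The first phase uses $\eta=\sqrt{\Psi/(HK)}$, and each new phase halves $\eta$. Within a phase, index the episodes by $t=0,1,\dots$, let $\eta_j=2J\eta/(J+j)$, and set

$$L_0=0,\qquad L_t=L_{t^-}+\eta_{j(t)+1}\sum_{t^-\le i<t}g_i,\qquad z_t=\operatorname*{argmin}_{z\in\mathcal Q_t}\{\psi(z)+\langle L_t,z\rangle\}. \tag{5}$$

If $\sum_{i=1}^tD(z_i,z_{i^-})>12J\Psi$, discard $z_t$ and begin a new phase in this episode. The target is $\bar\pi^k=\pi^{z_k}$, where $\pi^z(a|s)\propto\tilde z(s,a)$.

**Blocks and runs.** Each state $s$ runs the rest of the algorithm separately. It divides time into *blocks*, each ending with the episode of its $A$th visit. The target of a block is $\bar\pi^k(\cdot|s)$ at the block's first episode.

Blocks are grouped into *runs* and numbered $t=0,1,\dots$ within a run. Their targets are denoted $x_t$, and $y=x_0$. A block whose target $x$ has $\|\log x-\log y\|_\infty>1/2$ becomes block $0$ of a new run. Within a run we use the norm

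$$\|v\|^2=\max_a\frac{v(a)^2}{y(a)^2}+A\sum_a\frac{v(a)^2}{y(a)}.$$

**Corrections.** During block $t$, the state holds one *correction* for each nonzero ancestor $r$ of $t$, including $t$ itself. These have distinct levels. A correction consists of a vector $v_r$, a hidden coin $\xi_r\in\{0,1\}$ and a number $\theta_r\in[0,1]$. The deployed and predictive policies are

$$\pi^k(\cdot|s)=y+\sum_r\xi_rv_r,\qquad \hat\pi^k(\cdot|s)=y+\sum_r\theta_rv_r .$$

At the start of block $t\ge1$, keep only the corrections of the proper ancestors of $t$. Then compute

$$e_t=x_t-y-\sum_r\theta_rv_r,\qquad \theta_t^0=\min\{1,\,2^{j(t)/2}\|e_t\|/\alpha\},\qquad v_t=e_t/\theta_t^0, \tag{6}$$

with $v_t=0$ if $e_t=0$. Draw $\xi_t\sim\mathrm{Bernoulli}(\theta_t^0)$ and set $\theta_t=\theta_t^0$. This makes $\hat\pi^k(\cdot|s)=x_t$ at the start of every block.

**Tracking the observer.** After a visit with action $a$, the state privately draws a *label* $j\in\{0,\dots,J-1\}$ with probability proportional to

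$$\lambda(j,a)=\hat\pi^k(a|s)/J+(\xi_r-\theta_r)v_r(a). \tag{7}$$

Here $r$ is the correction of level $j$. If there is none, the second term is zero and nothing changes. Otherwise that correction alone is updated:

$$\theta_r\leftarrow\theta_r\Big(1+(1-\theta_r)\frac{Jv_r(a)}{\hat\pi^k(a|s)}\Big). \tag{8}$$

The labels serve to keep the coins conditionally independent.

### 4.2 Regret Guarantee

**Theorem 4.1 (The threshold is sharp).** *Consider any AMDP with unknown transitions, bandit feedback and an adaptive adversary.*

*(a) The algorithm above satisfies*

$$\mathbb E[\mathrm{Upd}_K]=O\big(\sqrt{HSK}\,\log^5(SAK)\big),\qquad \mathbb E[\mathrm{Reg}_K]=\widetilde O\big(HS\sqrt{AK}+\sqrt H\,S^3A\big).$$

*(b) For every $U>0$, a variant makes at most $U$ updates on every sample path. Its regret bound has the additional term $\widetilde O(H^2K\sqrt{S/U})$.*

Part (a) matches the threshold of Theorem 3.1 up to logarithms. Part (b) shows that, for large $K$, the lower bound is tight below the threshold up to a factor $\widetilde O(H)$.

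## 5 Analysis

We bound the variation of the target, convert variation into updates, and then bound the regret. For positive distributions $x,x'$ on the actions, define the metric $d$ by

$$d(x,x')^2=\min\{1,\|\log x-\log x'\|_\infty\}^2+A\|\sqrt x-\sqrt{x'}\|_2^2.$$

Note that $d^2\le3A$ and $\|x-x'\|_1\le2d(x,x')/\sqrt A$. The *variation* at $s$ is

$$\mathsf V_s=\max_{k_0<k_1<\cdots}\ \sum_i d\big(\bar\pi^{k_i}(\cdot|s),\bar\pi^{k_{i+1}}(\cdot|s)\big)^2 .$$

### 5.1 Low Regret with Bounded Variation

**Lemma 5.1 (Curvature).** *For all $z,z'\in[0,1]^{SA}$, $\ \sum_sd(\pi^z(\cdot|s),\pi^{z'}(\cdot|s))^2\le12D(z',z)$.*

*Proof.* Fix $s$, let $x,x'$ be the two distributions, and let $\rho_a=\tilde z'(s,a)/\tilde z(s,a)$. The first part of $\psi$ contributes

$$\sum_a(\rho_a-1-\log\rho_a)\ge\tfrac13\sum_a\min\{1,|\log\rho_a|\}^2.$$

Since $\|\log x-\log x'\|_\infty\le2\max_a|\log\rho_a|$, this accounts for the first term of $d^2$.

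Using $-\log\rho\ge1-\rho$, the divergence of $-\log\sum_a\tilde z(s,a)^\beta$ is at least

$$\sum_a\frac{x(a)^\beta}{\sum_bx(b)^\beta}\big(1-\beta+\beta\rho_a-\rho_a^\beta\big).$$

The fraction is at least $x(a)/A^{1-\beta}=x(a)/\sqrt2$. The bracket is at least $(1-\beta)(\sqrt{\rho_a}-1)^2$, because $(2\beta-1)\rho+2(1-\beta)\sqrt\rho\ge\rho^\beta$ by the weighted AM–GM inequality.

The vector $\sqrt{x'}$ is the normalization of $\sqrt{x\rho}$, so $\|\sqrt{x'}-\sqrt x\|_2\le2\|\sqrt{x\rho}-\sqrt x\|_2$. The divergence is thus at least $\|\sqrt{x'}-\sqrt x\|_2^2/(8\sqrt2\log_2A)$. Multiplying by $A\log_2A$ accounts for the second term. ∎

**Lemma 5.2 (Regret and variation of the target).** *On every sample path:*

*(a) $\sum_k\langle g_k,z_k-z\rangle\le2\sqrt{\Psi HK}$ for all $z\in\mathcal Q_K$;*

*(b) $\sum_s\mathsf V_s\le\mathsf V$ for a deterministic $\mathsf V=O(SA\log^5(SAK))$.*

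*Proof.* Since $\gamma\ge\mu$, we have $g_k\ge0$, $\sum_{s,a}(\tilde z_kg_k)^2\le H$ and $\|g_k\|_1\le H/\mu$. Put $\mathcal Q_{K+1}=\mathcal Q_K$.

**Step 1 (movement is profitable).** Consider a phase with $T$ episodes. We claim that for $z\in\mathcal Q_T$,

$$\sum_{t<T}\langle g_t,z_t-z\rangle\le\frac\Psi\eta+\eta HT-\frac1{2J\eta}\sum_{t=1}^TD(z_t,z_{t^-}). \tag{9}$$

Extend the phase to length $2^J$ by setting $g_t=0$ and $\mathcal Q_t=\mathcal Q_T$ for $t\ge T$. Let

$$R_t(z)=\psi(z)-\psi(z_t)+\langle L_t,z-z_t\rangle.$$

First-order optimality gives $R_t(z)\ge D(z,z_t)\ge0$ on $\mathcal Q_t$. For an interval $I=[a,b)$, put $g_I=\sum_{t\in I}g_t$ and

$$G_I(\zeta)=\min_{z\in\mathcal Q_b}\{\langle g_I,z\rangle+R_a(z)/\zeta\}.$$

Let $I$ be a dyadic interval of length $2^{j+1}$, with halves $I'=[a,t)$ and $I''=[t,b)$. Then $t^-=a$ and $j(t)=j$. By (5), the minimum in $G_{I'}(\eta_{j+1})$ is attained at $z_t$, and

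$$\langle g_{I'},z\rangle+R_a(z)/\eta_{j+1}=G_{I'}(\eta_{j+1})+R_t(z)/\eta_{j+1}\quad\text{for all }z.$$

Hence $G_I(\eta_{j+1})=G_{I'}(\eta_{j+1})+G_{I''}(\eta_{j+1})$.

Now $1/\eta_{j+1}-1/\eta_j=1/(2J\eta)$. Evaluating the objective of $G_{I'}(\eta_j)$ at $z_t$, and using $R_t\ge0$ for $I''$, gives

$$G_I(\eta_{j+1})\ge G_{I'}(\eta_j)+G_{I''}(\eta_j)+\frac{D(z_t,z_{t^-})}{2J\eta}. \tag{10}$$

For a single episode we have $\eta_0=2\eta$. Bound $R_t$ from below by the divergence of the first part of $\psi$. In each coordinate, with $\kappa=2\eta\tilde z_tg_t\ge0$, use

$$\min_{\rho>0}\{(1+\kappa)(\rho-1)-\log\rho\}=\log(1+\kappa)-\kappa\ge-\kappa^2/2.$$

This gives $G_{\{t\}}(\eta_0)\ge\langle g_t,z_t\rangle-\eta\sum_{s,a}(\tilde z_tg_t)^2$.

For the whole interval we have $\eta_J=\eta$ and $G_{[0,2^J)}(\eta)\le\sum_t\langle g_t,z\rangle+\Psi/\eta$. Each $t\in[1,2^J)$ is the midpoint of exactly one dyadic interval, so iterating (10) proves (9).

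**Step 2 (the profit pays for the restart).** In every phase $\eta HT\le\Psi/\eta$, so its regret is at most $2\Psi/\eta$. A phase that triggers a restart has regret at most $-4\Psi/\eta$ by (9). This cancels the bound $2\Psi/(\eta/2)$ for the next phase, which proves (a).

No phase has regret below $-KH/\mu$. Since $1/\eta$ doubles at each restart, there are $O(\log(SAK))$ phases.

**Step 3 (from tree edges to all partitions).** Fix $s$ and an increasing sequence of episodes within one phase. Consecutive members are joined by a tree path with at most $2J$ edges.

The edge $(t,t^-)$ lies on such a path only if exactly one endpoint is a descendant of $t$. The descendants form an interval, so this happens for at most two consecutive pairs. By the triangle and Cauchy–Schwarz inequalities, the sum of $d^2$ along the sequence is at most $4J$ times its sum over the edges with $t<T$.

By Lemma 5.1 and the restart rule, these bounds total at most $576J^2\Psi$ per phase over all states. Pairs that straddle phases add at most $3SA$ per phase. This proves (b). ∎

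### 5.2 From Variation to Updates

The *public history* consists of the adversary's randomness and all costs, states, actions and labels so far. It contains everything the adversary knows. It also determines the targets, the blocks, and every $v_r$ and $\theta_r$. Let $N_s$ be the total number of visits to $s$.

**Lemma 5.3 (Hidden freezing).** *The deployed policies are well defined, and:*

*(a) given the public history before episode $k$ and $c^k$, the trajectory $\tau^k$ has the law generated by $p$ and $\hat\pi^k$;*

*(b) the expected number of updates at $s$ is at most $482J^{5/2}\,\mathbb E\sqrt{N_s\mathsf V_s/A}$;*

*(c) $\mathbb E\sum_{k:\,s\in\tau^k}\|\hat\pi^k(\cdot|s)-\bar\pi^k(\cdot|s)\|_1\le3\,\mathbb E\sqrt{N_s\mathsf V_s}$.*

*Proof.* **Step 1 (feasibility).** By induction, the entries of every $v_r$ sum to zero. Call a correction *random* if $0<\theta_r^0<1$. In that case $\|v_r\|=\alpha2^{-j(r)/2}$. Every other correction has $\theta_r=\xi_r$ at all times.

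Within block $t$, the difference $\hat\pi^k(\cdot|s)-x_t$ is a combination of random corrections with coefficients in $[-1,1]$. Its norm is at most $\alpha\sum_j2^{-j/2}<0.1$. Hence $\hat\pi^k(\cdot|s)\ge(e^{-1/2}-0.1)y\ge y/2$.

A random correction therefore satisfies $|v_r(a)|\le\alpha y(a)\le\hat\pi^k(a|s)/J$. So (7) is nonnegative and (8) keeps $\theta_r$ in $[0,1]$. Since $\sum_j\lambda(j,a)=\pi^k(a|s)$, the deployed vector is a distribution.

**Step 2 (the posterior).** We claim that, given the public history at any moment, the coins currently held at all states are independent with means $\theta_r$. Creating or deleting a correction preserves this. So does revealing a cost or a transition, whose conditional law does not depend on the coins.

At a visit, the label and action $(j,a)$ have probability $\lambda(j,a)$ given the coins. This depends only on the coin of level $j$, and its conditional mean is $\hat\pi^k(a|s)/J$. Bayes' rule therefore preserves independence and gives exactly (8).

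In particular, the action has conditional law $\hat\pi^k(\cdot|s)$. Each state is visited at most once per episode, so (a) follows.

**Step 3 (the posterior moves slowly).** Let $r$ be a random correction of level $i$. We keep $\theta_r$ constant once the correction is deleted or the interaction ends.

At each visit, $\theta_r$ is multiplied by a factor with conditional mean $1$ and conditional variance at most

$$J\sum_a\frac{v_r(a)^2}{\hat\pi^k(a|s)}\le\kappa:=\frac{2J\alpha^22^{-i}}A.$$

Thus $\theta_r$ is a martingale for the public history, and $\theta_r^2(1+\kappa)^{-\#\text{visits}}$ is a supermartingale.

Take two public stopping times, at or after the creation of $r$, separated by at most $A2^j$ visits, where $j\le i$. Let $\theta$ and $\theta'$ be the values of $\theta_r$ at these times. Conditionally on the history at the first time,

$$\mathbb E(\theta'-\theta)^2\le\theta^2\big(e^{\kappa A2^j}-1\big)\le4J\alpha^22^{j-i}\theta^2 .$$

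Take square roots and use the martingale property. Conditionally on the history at creation,

$$\mathbb E|\theta'-\theta|\le2\alpha\sqrt J\,2^{(j-i)/2}\,\theta_r^0. \tag{11}$$

**Step 4 (corrections do not multiply).** Let $\theta_r(t)$ be the value of $\theta_r$ at the start of block $t$. The predictive distribution equalled $x_{t^-}$ at the start of block $t^-$, so

$$e_t=x_t-x_{t^-}-\sum_r\big(\theta_r(t)-\theta_r(t^-)\big)v_r .$$

The sum runs over the proper ancestors of $t$ whose corrections are random.

All targets of a run lie between $e^{-1/2}y$ and $e^{1/2}y$, which gives $\|x_t-x_{t^-}\|\le3d(x_t,x_{t^-})$. By (6),

$$\theta_t^0\le\frac3\alpha2^{j(t)/2}d(x_t,x_{t^-})+\sum_r2^{(j(t)-j(r))/2}\,|\theta_r(t)-\theta_r(t^-)|. \tag{12}$$

We sum (12) over all blocks $t\ge1$ of all runs, and write $\Theta=\sum_t\theta_t^0\le K$.

For the first term, fix a level $j$. The intervals $[t^-,t]$ of that level have disjoint interiors and total length at most $N_s/A$. By Cauchy–Schwarz, they contribute at most $\frac3\alpha\sqrt{N_s\mathsf V_s/A}$.

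For the second term, a correction $r$ of level $i$ is a proper ancestor of at most $2^{i-j-1}$ blocks of each level $j<i$. By (11), its conditional expected contribution is at most

$$\sum_{j<i}2^{i-j-1}\cdot2\alpha\sqrt J\,2^{j-i}\,\theta_r^0\le\alpha J^{3/2}\theta_r^0\le\theta_r^0/2.$$

The second term thus totals at most $\mathbb E\Theta/2$ in expectation. Rearranging,

$$\mathbb E\Theta\le\frac{6J}\alpha\,\mathbb E\sqrt{N_s\mathsf V_s/A}. \tag{13}$$

**Step 5 (updates).** Within a run, the deployed distribution changes only when a correction with $\xi_r=1$ is created or deleted. This happens at most $2\mathbb E\Theta$ times in expectation.

Each new run requires a completed block and a move of more than $1/2$ in the metric $d$. There are therefore at most $\min\{N_s/A,4\mathsf V_s\}\le2\sqrt{N_s\mathsf V_s/A}$ new runs. Together with (13), this proves (b).

**Step 6 (tracking error).** We compare both policies with the block target $x_t$. Suppose block $t$ has $l_t\le A$ visits, and let $d_t$ be the largest value of $d(x_t,\bar\pi^k(\cdot|s))$ in the block. Over all blocks, $\sum_td_t^2\le\mathsf V_s$. The sum of $\|\bar\pi^k(\cdot|s)-x_t\|_1$ over visits is therefore at most

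$$\sum_t\frac{2l_td_t}{\sqrt A}\le2\sum_t\sqrt{l_t}\,d_t\le2\sqrt{N_s\mathsf V_s}.$$

Next, $\hat\pi^k(\cdot|s)-x_t=\sum_r(\theta_r-\theta_r(t))v_r$. A random correction of level $i$ is held for at most $A2^i$ visits and has $\|v_r\|_1\le\alpha2^{-i/2}/\sqrt A$. By (11) with $j=0$, its conditional expected contribution over these visits is at most $2\alpha^2\sqrt{JA}\,\theta_r^0$.

By (13), these contributions total at most $12\alpha J^{3/2}\,\mathbb E\sqrt{N_s\mathsf V_s}\le\mathbb E\sqrt{N_s\mathsf V_s}$. This proves (c). ∎

### 5.3 Regret Decomposition

*Proof of Theorem 4.1.* Since $\sum_sN_s=HK$, Lemma 5.2(b) gives $\sum_s\sqrt{N_s\mathsf V_s}\le\sqrt{HK\mathsf V}$. The bound on updates now follows from Lemma 5.3(b).

For the regret, let $I_k$ indicate that the true kernel satisfies (4) in episodes $1,\dots,k$. The Chernoff bound and $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$ give

$$\mathbb P(I_K=0)\le2S^2AKe^{-\iota}\le1/(HK).$$

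This event contributes at most $1$ to the expected regret.

Let $q^k=q^{p,\hat\pi^k}$, and let $q^\star$ be the occupancy of the best policy in hindsight. The realized cost of episode $k$ is $\langle w_k,g_k\rangle$. Hence $\mathbb E[\mathrm{Reg}_K]$ is the expectation of

$$\sum_k\langle w_k-z_k,g_k\rangle+\sum_k\langle z_k-q^\star,g_k\rangle+\sum_k\langle q^\star,g_k-c^k\rangle.$$

On $\{I_K=1\}$ we bound each sum by a nonnegative quantity, and then take expectations. Write $\mathbb E_k$ for the conditioning in Lemma 5.3(a).

**Second sum.** Since $q^\star\in\mathcal Q_K$, it is at most $2\sqrt{\Psi HK}$ by Lemma 5.2(a).

**Third sum.** If $I_k=1$, then $q^k\le w_k-\gamma$. Also $\gamma g_k\le1$. Using $e^x\le1+x+x^2$ for $x\le1$, in each coordinate

$$\mathbb E_ke^{\gamma g_k}\le1+\gamma c^k\frac{q^k}{w_k}\Big(1+\frac\gamma{w_k}\Big)\le e^{\gamma c^k}.$$

Thus $Z(s,a)=\sum_kI_k(g_k-c^k)(s,a)$ satisfies $\mathbb Ee^{\gamma Z(s,a)}\le1$. The third sum is at most $H\max\{0,\max_{s,a}Z(s,a)\}$, whose expectation is at most $H\log(SA+1)/\gamma$.

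**First sum.** Its terms are nonnegative, and $\mathbb E_kg_k\le1$ when $I_k=1$. It therefore contributes at most

$$\mathbb E\sum_kI_k\|w_k-z_k\|_1\le\gamma SAK+\mathbb E\sum_kI_k\big(\|u_k-q^k\|_1+\|q^k-z_k\|_1\big).$$

Lemma B.1 bounds the last expectation. Altogether,

$$\mathbb E[\mathrm{Reg}_K]\le\widetilde O\big(HS\sqrt{AK}+\sqrt HS^3A\big)+H\,\mathbb E\sum_k\sum_{s\in\tau^k}\|\hat\pi^k(\cdot|s)-\bar\pi^k(\cdot|s)\|_1. \tag{14}$$

**Conclusion.** By Lemma 5.3(c), the last term is at most $3H\sqrt{HK\mathsf V}=\widetilde O(H^{3/2}\sqrt{SAK})$. Since $H\le S$, this proves part (a).

For part (b), use no corrections and let $\pi^k=\hat\pi^k$. Start from $\bar\pi^1$, and reset a state to its current target whenever their $d$-distance exceeds $\sqrt{\mathsf V/U}$. By Lemma 5.2(b), there are at most $U$ updates. The conclusion of Lemma 5.3(a) holds trivially, so (14) applies. Its last term is at most $2H^2K\sqrt{\mathsf V/(AU)}=\widetilde O(H^2K\sqrt{S/U})$. ∎

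## 6 Discussion

Against adaptive adversaries, $\widetilde\Theta(\sqrt{HSK})$ local updates are necessary and sufficient for regret of order $\sqrt K$. Private randomness is essential. By the last part of Theorem 3.1, an extension of SN-PO without it that keeps blocks of $M$ visits has regret $\Omega(\sqrt{HSMK})$.

Our lower bound concerns adaptive adversaries, so it does not restrict the oblivious guarantees of SN-PO. The upper bound has several limitations:

- It holds in expectation.
- It uses confidence sets and the exact solution of one convex program per episode.
- It inherits the linear dependence on $S$ of Jin et al. (2020).

We do not know whether $\sqrt S$ regret is possible at the threshold. The factor $H$ between the two bounds below the threshold also remains open.

## A Additional Related Work

**Other switching models.** If changes of the sampled *action* are counted, an adaptive adversary forces linear regret under any sublinear budget (Altschuler and Talwar, 2018). With bandit feedback, charging for such changes gives the rate $K^{2/3}$ even for oblivious costs (Dekel et al., 2014). Shi et al. (2023) study switching costs in AMDPs. We count changes of distributions, from which actions are resampled freely. In batched learning the feedback itself is withheld between updates (Esfandiari et al., 2021), whereas our learner observes every episode.

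**Techniques.** We borrow the following ideas.

- The dyadic tree is that of continual counting (Dwork et al., 2010).
- Keeping a multilevel difference with small probability and rescaling it is a device of Rhee and Glynn (2015).
- The size of a hidden move follows the square-root law of covert communication (Bash et al., 2013).
- Kapralov and Panigrahy (2011) profit from trends by discounting old observations.
- Step 3 of Lemma 5.2 is the classical Rademacher–Menshov chaining argument.
- Implicit exploration is analyzed by Neu (2015), and a log-barrier on occupancies is used by Lee et al. (2020).

## B Occupancy Errors

The following calculation adapts the confidence-set analysis of Jin et al. (2020). We include it because our policies and confidence sets differ from theirs.

**Lemma B.1 (Occupancy errors).** *$\mathbb E\sum_kI_k(\|u_k-q^k\|_1+\|q^k-z_k\|_1)$ is bounded by the right-hand side of (14).*

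*Proof.* Fix $k$ with $I_k=1$. By (4), every $p'\in\mathcal P_k$ satisfies

$$|p'-p|(s'|s,a)\le\varepsilon(s,a,s'):=4\sqrt{\frac{p(s'|s,a)\,\iota}{n_k(s,a)}}+\frac{4\iota}{n_k(s,a)}.$$

With $s'$ ranging over the layer after $s$, let

$$W_k=\sum_{s,a}\frac{q^k(s,a)\,\iota}{n_k(s,a)},\qquad \Delta_k=\sum_{s,a,s'}q^k(s,a)\,\varepsilon(s,a,s').$$

Cauchy–Schwarz gives $\Delta_k\le4\sqrt{SW_k}+4SW_k$. By Lemma 5.3(a) and a harmonic sum, $\mathbb E\sum_kW_k\le\iota SA(2+\log K)$. Hence $\mathbb E\sum_k\Delta_k=\widetilde O(S\sqrt{AK}+S^2A)$.

**Step 1 (the iterate).** Induction over layers gives, for any kernels and policies,

$$\|q^{p,\pi}-q^{p',\pi'}\|_1\le H\sum_sq^{p,\pi}(s)\|(\pi-\pi')(\cdot|s)\|_1+H\sum_{s,a}q^{p,\pi}(s,a)\|(p-p')(\cdot|s,a)\|_1 .$$

Write $z_k=q^{p',\pi'}$ with $p'\in\mathcal P_k$. The shift by $\mu$ gives $z_k(s)\|(\pi'-\bar\pi^k)(\cdot|s)\|_1\le2A\mu$. Comparing both $z_k$ and $q^k$ with $q^{p',\bar\pi^k}$ yields

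$$\|q^k-z_k\|_1\le2HSA\mu+H\Delta_k+H\sum_sq^k(s)\|(\hat\pi^k-\bar\pi^k)(\cdot|s)\|_1 .$$

By Lemma 5.3(a), the last term sums in expectation to the last term of (14).

**Step 2 (the upper occupancy bound).** Let $q^{p'}(x|s')$ be the probability of reaching state $x$ from $s'$ under $p'$ and $\hat\pi^k$. Replacing the kernel one layer at a time gives

$$q^{p',\hat\pi^k}(x)-q^k(x)=\sum_{s,a,s'}q^k(s,a)\,(p'-p)(s'|s,a)\,q^{p'}(x|s').$$

Define $W_k(s')$ and $\Delta_k(s')$ as above, for a trajectory started at $s'$. The same identity, applied from $s'$, gives $q^{p'}(x|s')\le q^p(x|s')+\zeta(s')$, where

$$\zeta(s')=\min\{1,\Delta_k(s')\}\le8\sqrt{SW_k(s')}.$$

We have $\sum_xq^p(x|s')\le H$ and $\sum_{s'}q^k(s')W_k(s')\le HW_k$. Maximize over $p'$ for each $x$, sum over $x$, and apply Cauchy–Schwarz:

$$
\begin{aligned}
\|u_k-q^k\|_1&\le H\Delta_k+S\sum_{s,a,s'}q^k(s,a)\,\varepsilon(s,a,s')\,\zeta(s')\\
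&\le H\Delta_k+S\Big(4\sqrt{SW_k}\sqrt{64SHW_k}+4SW_k\Big)\\
&\le H\Delta_k+36\sqrt H\,S^2W_k .
\end{aligned}
$$

Summing both steps over $k$ and using $H\le S$ completes the proof. ∎
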